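# Approximate message passing from random initialization down to the critical window of $\mathbb Z_2$ synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomly initialized approximate message passing (AMP) for $\mathbb Z_2$ synchronization when the signal strength $\lambda$ approaches the threshold $1$ as the dimension $n$ grows. Li, Fan and Wei proved that AMP finds the signal and then follows state evolution if $\lambda-1\gtrsim n^{-1/9}\log n$. We prove this for the same algorithm down to $\lambda-1= n^{-1/3}\,\mathrm{polylog}\, n$, for more iterations and with smaller errors. After $O(\log n/(\lambda-1))$ iterations, the squared overlap with the signal is within relative error $\widetilde O((n(\lambda-1)^3)^{-1/2})$ of the fixed point of state evolution. A lower bound shows that both this error and the exponent $1/3$ are optimal up to logarithmic factors. We also find the limit law of the time at which the signal emerges.

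## 1 Introduction

In $\mathbb Z_2$ synchronization, a uniformly random vector $v\in\{\pm1\}^n$ is to be estimated from
$$M=\frac{\lambda}{n}vv^\top+W .$$
The noise $W$ is symmetric and independent of $v$, with independent entries $W_{ij}\sim\mathcal N(0,1/n)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2/n)$. For fixed $\lambda$, nontrivial estimation is possible exactly when $\lambda>1$ [DAM17]. At finite $n$, the top eigenvalue of $M$ separates from the bulk across a window of width $n^{-1/3}$ around $\lambda=1$ [BBP05, BV13].

Approximate message passing is the standard iterative method for this problem. A scalar recursion, called state evolution, describes any fixed number of its iterations [BM11, Bol14]. For fixed $\lambda>1$, AMP with a spectral initialization attains the Bayes risk [MV21, CFM23]. Finite-sample forms of state evolution appear in [RV18, Ree25], and Li and Wei [LW22] reach polynomially many iterations. A random start is harder to analyze, since its overlap with $v$ is only of order $n^{-1/2}$.

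### 1.1 This paper: randomly initialized AMP near the threshold

**The AMP algorithm.** For $x,y\in\mathbb R^n$, put $\langle x,y\rangle=x^\top y/n$, $\|x\|^2=\langle x,x\rangle$ and $\langle x\rangle=\frac1n\sum_ix_i$. Let $\psi_a(u)=\tanh(au)/a$, applied entrywise. Draw $x_1\sim\mathcal N(0,I_n)$ independently of $(v,W)$, set $m_0=0$, and iterate
$$x_{t+1}=Mm_t-b_tm_{t-1},\quad m_t=\frac{\psi_{a_t}(x_t)}{\|\psi_{a_t}(x_t)\|},\quad b_t=\frac{\langle\psi_{a_t}'(x_t)\rangle}{\|\psi_{a_t}(x_t)\|},\quad a_t^2=\max\{\|x_t\|^2-1,\tfrac1n\}.\tag{1}$$
This is the algorithm of Li, Fan and Wei [LFW23], with all vectors multiplied by $\sqrt n$. It does not use the value of $\lambda$.

**Random initialization.** The closest earlier result is [LFW23, Theorem 1], which describes (1) for $n^{-1/9}\log n\lesssim\lambda-1\le0.2$. Its authors remark that the exponent $1/9$ can be improved. Chen, Shen and Xu [CSX26] have since analyzed randomly initialized AMP for phase retrieval, at a fixed distance above the threshold. We know of no earlier improvement of the exponent. This leaves the following question.

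> *How close to the threshold does state evolution describe randomly initialized AMP, and how accurately?*

### 1.2 Main contributions and technical challenges

Write $\epsilon=\lambda-1$ and $\bar t=t+1/\epsilon$. The table compares the guarantees at iteration $t$, with logarithmic factors omitted.

| | [LFW23] | This paper |
|---|---|---|
| Smallest $\epsilon$ | $n^{-1/9}$ | $n^{-1/3}$ (optimal) |
| Number of iterations | $n\epsilon^5$ | $n\epsilon^2$ |
| Residual in the Gaussian decomposition | $\sqrt{\bar t/(n\epsilon^2)}$ | $\sqrt{\bar t/n}$ |
| Relative error of state evolution | $\sqrt{\bar t/(n\epsilon^5)}$ | $\sqrt{\bar t/(n\epsilon^2)}$ (optimal at $t\approx1/\epsilon$) |
| Crossing time | upper bound | upper bound and limit law |

There are two obstacles.

- State evolution contracts only by a factor $1-\Theta(\epsilon)$ per step. A step-by-step bound on the residual loses a factor $1/\epsilon$, and inserting that bound into the scalar recursion loses further powers. We instead solve the linear part of (1) exactly, using Chebyshev polynomials of $W$.
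- The Chebyshev polynomial of degree $k$ has norm about $k$, so it could amplify the nonlinear terms. We split the space explored by AMP into a nearly Gaussian part and a part on which the spectral measure of $W$ is nearly semicircular. The iterates lie almost in the first part and the nonlinear terms almost in the second. The two errors control each other through a contraction.

Several tools come from earlier work. Separating the denoiser into linear and divergence-free parts is the idea behind orthogonal AMP [MP17]. Sequential exposure of a Haar matrix appears in [RSF19, Lu21]. Uniform concentration over the span of exposed Gaussian vectors is from [LW22], and repeated anti-concentration in the escape phase is from [LFW23]. The lower bound uses the adaptive query model of [SER18].

### 1.3 Notation

Put $\ell=\log n$ and $K=4\lceil250\ell/\epsilon\rceil$. We write $X\prec Y$ or $X=\widetilde O(Y)$ if $|X|\le\ell^CY$. This exponent, and all constants $C$, are universal. In particular, they depend neither on time nor on the constant $C_\star$ below. For coefficient vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\overline{\rm tr}=\frac1n{\rm tr}$. The orthogonal projection onto $\mathcal S$ is $P_{\mathcal S}$.

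## 2 Main results

Define the signal coefficient and the crossing time by
$$\alpha_1=0,\qquad\alpha_{t+1}=\lambda\langle v,m_t\rangle,\qquad\varsigma=\min\{t:|\alpha_t|\ge\tfrac12\sqrt{\lambda^2-1}\}.$$
With $Z\sim\mathcal N(0,1)$, let
$$h(\tau)=\mathbb E\tanh(\tau+\sqrt\tau Z),\qquad F(\alpha)=\lambda\,{\rm sgn}(\alpha)\sqrt{h(\alpha^2)}.$$
State evolution is the sequence $\alpha^\star_\varsigma=|\alpha_\varsigma|$, $\alpha_{t+1}^\star=F(\alpha_t^\star)$. Its positive fixed point is denoted by $\alpha^\star=\alpha^\star(\lambda)$.

**Theorem 1.** *Let $C_\star$ be a sufficiently large constant and let $n$ be large. Suppose that*
$$n^{-1/3}\ell^{C_\star}\le\epsilon\le\ell^{-C_\star},\qquad K\le T\le n\epsilon^2\ell^{-2C_\star}.$$
*Then the following hold with probability $1-O(n^{-10})$.*

- **(a) Decomposition and error bound.** *For all $t\le T$,*
$$x_t=\alpha_tv+\sum_{j=1}^d\beta_t^j\phi_j+\xi_t,\qquad|\beta_t|=1,\qquad\|\xi_t\|\prec\sqrt{T/n}.$$
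*Here $d\le6T$, the coefficients $\beta_t$ are random, and the $\phi_j$ are i.i.d. $\mathcal N(0,I_n)$ on an extension of the probability space.*
- **(b) Crossing time.** *$\varsigma\le K/2=O(\epsilon^{-1}\log n)$.*
- **(c) Non-asymptotic state evolution.** *For all $\varsigma\le t\le T$,*
$$\alpha_t^2=\bigg(1+\widetilde O\Big(\sqrt{\tfrac{T}{n\epsilon^2}}\Big)\bigg)\alpha_t^{\star2}.$$

*In addition, there is a standard normal variable $G=G(v,W,x_1)$ for which the following holds with probability $1-O(1/\log n)$.*

- **(d) Limit law.** *Uniformly in $t\le T$,*
$$\frac{\alpha_t^2}{\lambda^2-1}=\frac{G^2}{G^2+n(\lambda^2-1)^2\lambda^{-2t}}+o(1),\qquad\text{and}\qquad\varsigma\log\lambda=\log\frac{(\lambda^2-1)\sqrt{n/3}}{|G|}+o(1).$$

**Remark 1 (Range of $\lambda$).** If $\ell^{-C_\star}\le\epsilon\le0.2$, powers of $\epsilon$ are polylogarithmic. In that range (a)–(c) already follow from [LFW23, Theorem 1], up to constants and logarithmic factors. The two theorems together therefore cover $n^{-1/3}\ell^{C_\star}\le\epsilon\le0.2$. Our proof does not use the earlier theorem.

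**Dynamics after random initialization.** Taking $T=\max\{t,K\}$ gives the table in Section 1.2. By (d), the squared overlap follows a logistic curve. To leading order, its only randomness is a time shift of $-\log|G|/\log\lambda$.

**Estimation error.** The estimator below has a fixed scalar normalization. The estimator in [LFW23, Corollary 1] is scaled differently and has error term $\widetilde O((n\epsilon^6)^{-1/2})$.

**Corollary 1.** *Let $\epsilon$ be as in Theorem 1 and put $\vartheta=(\alpha^\star/\lambda)^2$. With probability $1-O(n^{-10})$, we have $|\alpha_K^2/\alpha^{\star2}-1|\prec(n\epsilon^3)^{-1/2}$ and*
$$n^{-2}\big\|vv^\top-\vartheta\, m_{K-1}m_{K-1}^\top\big\|_{\rm F}^2=1-\frac{\alpha^{\star4}}{\lambda^4}+\widetilde O\big(\sqrt{\epsilon/n}\big).$$

**Optimality.** The next result puts no lower bound on $\epsilon$.

**Theorem 2.** *There is a universal $c>0$ with the following property. For $0<\epsilon\le c$ and $2\le t\le n$, put*
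$$\nu=c\min\Big\{1,\big(n\epsilon^3+\epsilon^2\sqrt{nt\log n}\big)^{-1/2}\Big\}.$$
*Then at least one $\lambda\in\{1+\epsilon,\,1+\epsilon(1+\nu)\}$ satisfies $\mathbb P_\lambda\big(|\alpha_t^2/\alpha^\star(\lambda)^2-1|>\nu/4\big)\ge1/3$.*

In the range of Theorem 1, the choice $t=K$ gives $\nu\asymp(n\epsilon^3)^{-1/2}$, which matches Corollary 1. If instead $n\epsilon^3\le\ell^{-2}$ and $t=O(\ell/\epsilon)$, then $\nu\asymp1$. State evolution started at the crossing level reaches $(1+o(1))\alpha^\star$ in $O(\ell/\epsilon)$ steps. So (b) and (c), with vanishing relative error, cannot both extend to that range.

## 3 Proof of Theorem 1

Since $\tanh$ is odd, conjugation by ${\rm diag}(v)$ lets us assume $v=(1,\dots,1)^\top$. Thus $\langle v,x\rangle=\langle x\rangle$. Put
$$\rho=\sqrt{T/n},\qquad\delta=\rho/\epsilon.$$
The assumptions give
$$\delta\le\ell^{-C_\star},\qquad K\epsilon\asymp\ell,\qquad\sqrt{\ell/(n\epsilon)}\le\rho,\qquad\sqrt{K^3/n}\le K\rho\prec\delta.\tag{2}$$
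Because $C_\star$ is large, any quantity that is $\widetilde O((\epsilon+\delta)^{1/3})$ is $o(\ell^{-2})$. We use these facts throughout.

### 3.1 Preliminaries

The three lemmas in this subsection are proved in Appendix A.

**The scalar map.** The function $h$ is smooth on $[0,\infty)$, with $h(\tau)=\tau-\tau^2+O(\tau^3)$. It also equals $\mathbb E\tanh^2(\tau+\sqrt\tau Z)$ [DAM17]. Hence, for small $\alpha$,
$$F(\alpha)=\lambda\alpha\big(1-\tfrac12\alpha^2+O(\alpha^4)\big),\qquad\frac{\alpha F'(\alpha)}{F(\alpha)}=1-\alpha^2+O(\alpha^4),\qquad\alpha^{\star2}=2\epsilon+O(\epsilon^2).\tag{3}$$

**Chebyshev polynomials.** Let $U_0=I$, $U_1=W$ and $U_{k+1}=WU_k-U_{k-1}$. We use the classical identities
$$U_jU_k=\sum_{i=0}^{\min(j,k)}U_{|j-k|+2i},\qquad U_{j+1}U_{k+1}-U_jU_k=U_{j+k+2}.\tag{4}$$
Define
$$\kappa_k=\langle v,U_kv\rangle,\qquad g_k=\langle v,U_kx_1\rangle\mathbb 1\{k\le K\},\qquad Z_t=\sum_{j\ge0}\lambda^{-j}g_{t-1+j}.$$

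**Lemma 1.** *The following hold with probability $1-O(n^{-11})$.*

1. *$\|U_k\|\le(k+1)e^{k/K}$ for all $k\ge0$.*
2. *For $w,w'\in\{v,x_1\}$ and $0\le j,k\le2K$, the difference $\langle U_jw,U_kw'\rangle-\mathbb 1\{j=k,w=w'\}$ is $\widetilde O(\rho)$, and it is $O(\sqrt{\ell/n})$ when $j=0$. In particular, the Gram matrix of these $4K+2$ vectors is $I+o(1)$ in operator norm.*
3. *$\sup_{|z|=1}|\sum_{k=1}^N\kappa_kz^k|\prec\rho$ for $N\in\{K,2K\}$.*
4. *$|Z_t|\le C\sqrt{\ell/(n\epsilon)}$ for all $t\ge1$.*

**Splitting the explored space.**

**Lemma 2.** *There are i.i.d. $\mathcal N(0,I_n)$ vectors $\phi_1,\dots,\phi_d$, with $d\le6T$, and random orthogonal subspaces $\mathcal G,\mathcal I$ such that*
$$U_kv,\ U_kx_1\in\mathcal G\quad(0\le k\le2K),\qquad x_t,\ m_t\in\mathcal G\oplus\mathcal I\quad(t\le T).$$
*Moreover, the following hold with probability $1-O(n^{-11})$.*

1. *$\mathcal G$ has an orthonormal basis $v,u_1,\dots,u_d$ with $\|\sum_j\beta^j(u_j-\phi_j)\|\le C\rho|\beta|$ for all $\beta\in\mathbb R^d$.*
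2. *$\|P_{\mathcal I}U_kP_{\mathcal I}\|\le C\rho$ and $\|U_kP_{\mathcal I}\|\le2$ for $1\le k\le2K$.*
3. *$\sum_{k=1}^K\|P_{\mathcal I}U_kw\|\prec K\sqrt{\epsilon+\delta}\,\|w\|$ for all $w\in\mathbb R^n$.*

**The denoiser near $\mathcal G$.** The errors in the next lemma are proportional to $\omega$, which bounds the strength of the nonlinearity.

**Lemma 3.** *With probability $1-O(n^{-11})$, the following holds simultaneously for all $a,\omega,\varrho,x$ with*
$$1/n\le a^2\le\omega\le1,\qquad\rho\le\varrho\le\max\{\omega,n^{-1/3}\},\qquad\|x\|\le2,\qquad\|x-P_{\mathcal G}x\|\le\varrho.$$
*Write $\psi=\psi_a$, and let $X$ be Gaussian with $\mathbb EX=\langle x\rangle$ and $\mathbb EX^2=\|x\|^2$. Then $\|\psi(x)-x\|\prec\omega$. For every unit vector $w\in\mathcal G$ orthogonal to $v$, each of*
$$\langle\psi(x)\rangle-\mathbb E\psi(X),\quad\langle\psi'(x)\rangle-\mathbb E\psi'(X),\quad\|\psi(x)\|^2-\mathbb E\psi(X)^2,\quad\langle w,\psi(x)\rangle-\langle w,x\rangle\,\mathbb E\psi'(X)$$
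*is $\widetilde O(\omega\varrho)$.*

Let $\mathcal E_T$ be the event on which Lemmas 1–3 hold. We also use $\mathcal E_K$, the same event for the horizon $T=K$.

### 3.2 Non-asymptotic analysis of the AMP dynamics

The argument has four parts.

- We reduce (1) to a scalar recursion whose errors are proportional to the size of the signal.
- We show that the signal leaves the noise level within $K/4$ steps.
- We compare the scalar recursion with state evolution.
- We solve state evolution to leading order.

#### 3.2.1 Reduction to a scalar recursion

Let $y_t=x_t-\alpha_tv$, so that $y_1=x_1$ and $y_{t+1}=Wm_t-b_tm_{t-1}$. Define $c_t$ and $r_t$ by
$$m_t=b_ty_t+c_tv+r_t,\qquad r_t\perp v.$$
Thus $r_t$ is the centered version of $m_t-b_tx_t$. Put
$$q_t=\|P_{\mathcal I}x_t\|,\qquad e_t=\|P_{\mathcal G}r_t\|,\qquad\tilde\alpha_t=\alpha_t+Z_t,\qquad A_0=\ell/\sqrt{n\epsilon}.$$
A *window* is a set $J_u=\{s\ge1:u-K<s\le u\}$. For a sequence $\Delta$, write $[\Delta]_t=\max_{u\le t}\sum_{s\in J_u}|\Delta_s|$.

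**Proposition 1.** *Work on $\mathcal E_T$. Let $t_1\le T$, and suppose $|\alpha_s|\le A$ for all $s\le t_1$. Assume one of the following:*

- *(I) $T=K$ and $A_0\le A\le2\sqrt\epsilon$;*
- *(II) $A=2\sqrt\epsilon$, and $|\alpha_s|\ge\sqrt\epsilon/2$ for $K/2\le s\le t_1$.*

*Then for all $t\le t_1$,*
$$q_t+|\langle y_t\rangle|+\big|\|y_t\|^2-1\big|\prec\rho,\tag{5}$$
$$\tilde\alpha_{t+1}=F(\tilde\alpha_t)+\Delta_t,\qquad\text{where }[\Delta]_{t_1}\prec\delta A.\tag{6}$$

*Proof.* Put $\omega=3\sqrt\epsilon A$. Then
$$3\ell/\sqrt n\le\omega\le6\epsilon,\qquad A^2\le2\omega/3,\qquad K\omega\prec1,\qquad\sqrt K\rho A\prec\omega\delta\le6\rho.$$
Any quantity that is $\widetilde O(\rho)$ is at most $\max\{\omega,n^{-1/3}\}$. Indeed, $n\rho^3=K\rho\prec\delta$ in case (I), and $\rho=\delta\omega/6$ in case (II).

We prove by induction that, for $s\le t_1$,
$$|\langle y_s\rangle|\le A,\qquad\big|\|x_s\|^2-1-\alpha_s^2\big|\le\min\{\omega/3,1/K\},\qquad q_s\le\max\{\omega,n^{-1/3}\}.\tag{7}$$
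These inequalities contain no unspecified factors, so logarithms do not accumulate along the induction. At $s=1$, both (7) and (5) follow from Lemma 1(2) and $x_1\in\mathcal G$. Assume (7) for all $s\le t$.

**Step 1: unrolling the iteration.** For $s\le t$, (7) gives $a_s^2\le\omega$ and $|\|x_s\|^2-1|\le\omega$. Apply Lemma 3 with $\varrho=\max\{\rho,q_s\}\le6\epsilon$. The Gaussian $X$ has $\mathbb EX^4=3+O(\omega)$, so Taylor expansion gives
$$\mathbb E\psi'(X)=1-a_s^2+O(\omega^2),\qquad\mathbb E\psi(X)^2=\|x_s\|^2-2a_s^2+O(\omega^2).$$
Hence $b_s=1-\frac12(\|x_s\|^2-1)+\widetilde O(\omega\epsilon)$, and therefore
$$|b_s-1|\le\omega,\qquad b_s\le\exp(1/K-\alpha_s^2/2).\tag{8}$$
We also have $|\mathbb E\psi(X)|\le|\langle x_s\rangle|\le2A$. Since $m_s-b_sx_s=(\psi(x_s)-\langle\psi'(x_s)\rangle x_s)/\|\psi(x_s)\|$, the lemma gives
$$|c_s|\le CA,\qquad\|r_s\|\le\|m_s-b_sx_s\|\prec\omega,\qquad e_s\prec\omega(\rho+q_s).\tag{9}$$

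Let $\pi_u=b_1\cdots b_u$ and $f_s=c_sv+r_s+\mathbb 1\{s=1\}b_1x_1$. The recursion for $U_k$ gives, by induction on $u$, the exact formulas
$$m_u=\sum_{s=1}^u\frac{\pi_u}{\pi_s}U_{u-s}f_s,\qquad y_{u+1}=\sum_{s=1}^u\frac{\pi_u}{\pi_s}U_{u+1-s}f_s.$$
Let $u\le t$. Terms with $k=u-s\ge K$ occur only in case (II). At least half of the indices in $(s,u]$ are then at least $K/2$, so (8) gives $\pi_u/\pi_s\le\exp(k/K-\epsilon k/16)$. By Lemma 1(1), these terms have total norm $O(n^{-20})$. With $B_{s,u}=(\pi_u/\pi_s)\mathbb 1\{s\in J_u\}\in[0,3]$, we obtain
$$m_u=\sum_sB_{s,u}U_{u-s}f_s+O(n^{-20}),\qquad y_{u+1}=\sum_sB_{s,u}U_{u+1-s}f_s+O(n^{-20}).\tag{10}$$
These remainders are negligible in every bound below, and we omit them.

**Step 2: the contraction between $q$ and $e$.** The terms of (10) involving $v$ and $x_1$ lie in $\mathcal G$. Splitting $r_s=P_{\mathcal I}r_s+P_{\mathcal G}r_s$ and using Lemma 2(2), we get, for $u\le t$,
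$$q_{u+1}\le\widetilde O(K\rho\omega)+3\sum_{s\in J_u}\|P_{\mathcal I}U_{u+1-s}P_{\mathcal G}r_s\|.\tag{11}$$
Sum over $u$ in a window. The indices $s$ then lie in two windows, so Lemma 2(3) gives
$$[q]_t\prec K\rho+K\sqrt{\epsilon+\delta}\,[e]_t.$$
On the other hand, (9) gives $[e]_t\prec\omega(K\rho+[q]_t)$. Together these yield $[e]_t\prec\omega\delta+\sqrt{\epsilon+\delta}\,[e]_t$, and the last term can be absorbed. Returning to (11) with $\|P_{\mathcal I}U_k\|\le2$, we conclude that
$$[e]_t\prec\omega\delta,\qquad q_{t+1}\prec\omega\delta\prec\rho.\tag{12}$$

**Step 3: the mean of $y_{u+1}$.** By (10), for $u\le t$,
$$\langle y_{u+1}\rangle=\pi_ug_u+\sum_sB_{s,u}\kappa_{u+1-s}c_s+\sum_sB_{s,u}\langle U_{u+1-s}v,r_s\rangle.$$

The first term vanishes for $u>K$. For $u\le K$, it is $O(\sqrt{\ell/n})$, and $|\pi_u-1|\le CK\omega$ by (8). Thus $\sum_u|(\pi_u-1)g_u|\prec K^{3/2}\omega\rho\prec\delta A$.

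For the second term, let $u$ range over a window. Cut the rows and the nonzero columns of the matrix $(B_{s,u}\kappa_{u+1-s})_{u,s}$ into $O(\ell)$ intervals of length at most $1/\epsilon$. By (8), $\pi$ varies by a bounded factor on each interval. Every nonzero block is therefore a submatrix of the Toeplitz matrix with symbol $\sum_{k=1}^K\kappa_kz^{k-1}$, multiplied on both sides by bounded diagonal matrices. By Lemma 1(3), the whole matrix has norm $\widetilde O(\rho)$. So the second term has Euclidean norm $\widetilde O(\sqrt K\rho A)$ over the window. It is thus $\widetilde O(\omega\delta)$ for each $u$, and its absolute sum over the window is $\widetilde O(\delta A)$.

The third term is at most $C[e]_t\prec\omega\delta$ for each $u$. Lemma 1(2) gives $\sum_{k\le K}\langle U_kv,r_s\rangle^2\le2e_s^2$. Its absolute sum over a window is therefore at most $C\sqrt K[e]_t\prec\delta A$.

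Altogether,
$$|\langle y_{t+1}\rangle|\le C\sqrt{\ell/n}+\widetilde O(\omega\delta),\qquad\big[(\langle y_s\rangle-g_{s-1})_s\big]_{t+1}\prec\delta A.\tag{13}$$

**Step 4: the norm of $y_{t+1}$.** Since $\|m_t\|=1$, (10) and the second identity in (4) give
$$\|y_{t+1}\|^2-1=\sum_{s,s'\in J_t}B_{s,t}B_{s',t}\langle f_s,U_{2t+2-s-s'}f_{s'}\rangle.$$
All degrees here lie in $[2,2K]$. We expand $f_s$ and $f_{s'}$ and bound each type of term.

- The $(x_1,x_1)$ term is $O(\sqrt{\ell/n})$.
- The $(x_1,v)$ terms total $O(KA\sqrt{\ell/n})\prec\omega\delta$.
- The $(v,v)$ terms form a quadratic form in a Hankel matrix of norm $\widetilde O(\rho)$, by Lemma 1(3). They total $\widetilde O(\rho KA^2)\prec\omega\delta$.
- For fixed $s'$, the vector $\sum_sB_{s,t}U_{2t+2-s-s'}(f_s-r_s)$ lies in $\mathcal G$ and has norm $O(1+A\sqrt K)\prec1$. So the terms with exactly one $r$ total $\widetilde O([e]_t)\prec\omega\delta$.
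- Lemmas 1(1) and 2(2) give $|\langle r_s,U_kr_{s'}\rangle|\prec\rho\omega^2+\omega(e_s+e_{s'})+Ke_se_{s'}$. So the $(r,r)$ terms total $\widetilde O(K^2\rho\omega^2+K\omega[e]_t+K[e]_t^2)\prec\omega\delta$.

Hence
$$\big|\|y_{t+1}\|^2-1\big|\le C\sqrt{\ell/n}+\widetilde O(\omega\delta).\tag{14}$$
The right side is $\widetilde O(\rho)$, and it is also $o(\min\{\omega,1/K\})$. Moreover,
$$\|x_{t+1}\|^2-\alpha_{t+1}^2=\|y_{t+1}\|^2+2\alpha_{t+1}\langle y_{t+1}\rangle.$$
If $t<t_1$, then (12)–(14) give (7) at time $t+1$. This completes the induction and proves (5).

**Step 5: the recursion.** For a Gaussian $X$ with mean $\mu$, set
$$R(\mu^2,\mathbb EX^2,a^2)=\frac{\mathbb E\psi_a(X)}{\mu\sqrt{\mathbb E\psi_a(X)^2}}.$$
The function $\tanh(\sqrt u)/\sqrt u$ is smooth on $[0,\infty)$ with bounded derivatives. The ratio therefore extends smoothly to $\mu=0$ and $a^2=0$, and it is even in $\mu$. Hence $R$ is Lipschitz near $(0,1,0)$, where it equals $1$. The two formulas for $h$ show that $F(\alpha)=\lambda\alpha R(\alpha^2,1+\alpha^2,\alpha^2)$.

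By (5), the triple $(\langle x_t\rangle^2,\|x_t\|^2,a_t^2)$ is within $\widetilde O(\rho)$ of $(\alpha_t^2,1+\alpha_t^2,\alpha_t^2)$. Lemma 3, now with $\varrho\prec\rho$, gives
$$\alpha_{t+1}=\lambda\big(\alpha_t+\langle y_t\rangle\big)R\big(\langle x_t\rangle^2,\|x_t\|^2,a_t^2\big)+\widetilde O(\omega\rho)=F(\alpha_t)+\lambda\langle y_t\rangle+\widetilde O(A\rho).$$
By definition, $Z_{t+1}=\lambda Z_t-\lambda g_{t-1}$. By (3) and Lemma 1(4), $F(\tilde\alpha_t)=F(\alpha_t)+\lambda Z_t+O(A^2\rho)$. Therefore
$$\Delta_t=\lambda(\langle y_t\rangle-g_{t-1})+\widetilde O(A\rho),$$
and (6) follows from (13). ∎

#### 3.2.2 Escape from the noise level

The next lemma is proved in Appendix A.4.

**Lemma 4.** *The probability that $|\alpha_t|\le A_0$ for all $t\le K/4$ is $O(n^{-11})$.*

From now on, work on $\mathcal E_K\cap\mathcal E_T$ and outside the event of Lemma 4. Let
$$t_0=\min\{t:|\tilde\alpha_t|\ge A_0/\ell^2\}.$$
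Since $Z_t=o(A_0)$, we have $|\alpha_t|\le A_0$ for $t<t_0$. Hence $t_0\le K/4$.

We also have $|\tilde\alpha_{t_0}|\le A_0$. For $t_0=1$, this is Lemma 1(4). Otherwise it follows from (6) in case (I), with $A=A_0$ and $t_1=t_0-1$.

#### 3.2.3 Comparison with state evolution (proof of (a)–(c))

Since $F$ is odd, we may assume $\tilde\alpha_{t_0}>0$. Put $\gamma_{t_0}=\tilde\alpha_{t_0}$ and $\gamma_{t+1}=F(\gamma_t)$. By (3), $\gamma_t$ increases to $\alpha^\star\le1.5\sqrt\epsilon$, and $\gamma_{t+1}\ge(1+\epsilon/3)\gamma_t$ while $\gamma_t\le\sqrt\epsilon$. As $\gamma_{t_0}\ge n^{-1/2}$, it follows that
$$\gamma_t\ge\sqrt\epsilon\qquad\text{for }t\ge K/2.\tag{15}$$

We claim that $\tilde\alpha_t>0$ and
$$D_t:=|\log(\tilde\alpha_t/\gamma_t)|\prec\delta\qquad\text{for }t_0\le t\le T.\tag{16}$$
We have $D_{t_0}=0$. Suppose $D_s\le1/20$ for $t_0\le s\le t$. Whenever $|\Delta_s|=o(\gamma_s)$, the second relation in (3) gives
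$$D_{s+1}\le(1-\gamma_s^2/2)D_s+C|\Delta_s|/\gamma_s.\tag{17}$$

First let $t<K$. For each $s\in[t_0,t]$, case (I) applies with $t_1=s$ and $A=\min\{2\ell^2\gamma_s,2\sqrt\epsilon\}$. The value of $\delta$ for the horizon $K$ is at most its value for $T$, so $\sum_{u\le s}|\Delta_u|\prec\delta\gamma_s$. Group the times into $O(\ell)$ classes according to the dyadic size of $\gamma_s$, and apply this bound at the last time of each class. This gives $\sum_{s=t_0}^t|\Delta_s|/\gamma_s\prec\delta$. By (17), $D_{t+1}\prec\delta$.

Now let $K\le t<T$. By (15), case (II) applies with $t_1=t$, so $[\Delta]_t\prec\delta\sqrt\epsilon$. Summing (17) window by window,
$$D_{t+1}\le D_K+C\epsilon^{-1/2}\sum_{s=K}^t(1-\epsilon/2)^{t-s}|\Delta_s|\prec\delta.$$
In both cases $D_{t+1}\le1/20$, so (16) follows by induction.

Now (15) and (16) give $t_0<\varsigma\le K/2$, which is (b). For $t\ge\varsigma$, we have $\gamma_t\asymp\sqrt\epsilon$ and $|Z_t|\le\delta\gamma_t$. Hence $|\alpha_t|=(1+\widetilde O(\delta))\gamma_t$. By (3), $F$ does not increase logarithmic distances on $(0,2\sqrt\epsilon]$, so also $\alpha^\star_t=(1+\widetilde O(\delta))\gamma_t$. This proves (c).

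Finally, case (II) applies with $t_1=T$. By (5), $y_t$ is within $\widetilde O(\rho)$ of a unit vector $\sum_j\beta_t^ju_j$. Lemma 2(1) then gives (a).

#### 3.2.4 The limit law (proof of (d))

Put $\Theta=\lambda^2-1$ and $w=\sum_{k=0}^K\lambda^{-k}U_kv$. Then $\tilde\alpha_1=Z_1=\langle w,x_1\rangle$. Since $w$ is independent of $x_1$, the variable $G=\sqrt nZ_1/\|w\|$ is exactly standard normal. Lemma 1(2) gives $\|w\|^2=(1+o(1))/\Theta$. Thus $t_0=1$ with probability $1-O(1/\ell)$.

On this event $\gamma_1=|Z_1|=o(\sqrt\epsilon)$. By (3), $\gamma_{t+1}^{-2}=\lambda^{-2}(\gamma_t^{-2}+1+O(\epsilon))$. Therefore, uniformly in $t$,
$$\frac\Theta{\gamma_t^2}=\frac{\Theta\lambda^{2-2t}}{Z_1^2}+(1+O(\epsilon))(1-\lambda^{2-2t})=(1+o(1))\Big(1+\frac{n\Theta^2\lambda^{-2t}}{G^2}\Big).$$
With (16) and Lemma 1(4), this gives the first formula in (d). The curve in that formula passes the level $1/4$ when $n\Theta^2\lambda^{-2t}=3G^2$. Since $\log\lambda\to0$, the second formula follows. ∎

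## 4 Discussion

Randomly initialized AMP follows state evolution until $\lambda$ is within logarithmic factors of the spectral critical window. Theorem 2 shows that this is as far as such a statement can go.

Several questions remain. We have not optimized the logarithmic factors, and we do not describe the dynamics when $n^{1/3}(\lambda-1)$ stays bounded. The horizon $n\epsilon^2$ comes from concentration over all exposed directions, and we do not claim that it is optimal. Lemma 2 uses rotational invariance, so non-Gaussian noise would need a different argument.

## A Proof of auxiliary lemmas

Write $W=O\Lambda O^\top$, where $O$ is Haar orthogonal and independent of the diagonal matrix $\Lambda$.

### A.1 Proof of Lemma 1

We use [BMP22, Corollaries 1.5 and 1.6], which give the following with probability $1-O(n^{-12})$.

- $\|W\|\le2+\ell^2n^{-2/3}$.
- Whenever $\hat\imath=\min(i,n+1-i)\ge2\ell^2$, the $i$-th eigenvalue is within $C\ell n^{-2/3}\hat\imath^{-1/3}$ of the $i/n$ quantile of the semicircle law.

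By monotonicity, the empirical and semicircle distribution functions then differ by $O(\ell^2/n)$ everywhere. By (2), $\|W\|\le2+K^{-2}$. Condition on such a $\Lambda$.

As a polynomial, $U_k$ satisfies $U_k(2\cos\varphi)=\sin((k+1)\varphi)/\sin\varphi=\sum_{j=0}^ke^{\mathrm i(k-2j)\varphi}$. So $|U_k|\le k+1$ on $[-2,2]$, and $|U_k(\pm2\cosh u)|\le(k+1)e^{ku}$ for $u\ge0$. This proves item 1.

The derivative in $\varphi$ is $O(\min\{k^2,k/\sin\varphi\})$, and $U_k$ is monotone on each side outside $[-2,2]$. For $k\le8K$, its total variation on $[-2-K^{-2},2+K^{-2}]$ is therefore $O(K\ell)$. For $k\ge1$, its semicircle mean is zero. Integration by parts gives
$$|\overline{\rm tr}\,U_k|\prec K/n\qquad(1\le k\le8K).\tag{18}$$

By (4) and (18), the matrix $(\overline{\rm tr}\,U_jU_k)_{j,k\le4K}$ is within $\widetilde O(K^3/n)=o(1)$ of the identity in operator norm. So $Y=\sum_{k=0}^{4K}\theta_kU_k$ satisfies
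$$|\overline{\rm tr}\,Y-\theta_0|\prec K^{3/2}|\theta|/n,\qquad\overline{\rm tr}\,Y^2\le2|\theta|^2,\qquad\|Y\|\le CK^{3/2}|\theta|.\tag{19}$$

The vector $O^\top x_1$ is standard Gaussian. The vector $O^\top v$ has the law of an independent standard Gaussian vector divided by its norm. Fix $\theta$ and $w,w'\in\{v,x_1\}$. By Bernstein's inequality, with probability $1-O(n^{-20})$,
$$\big|\langle w,Yw'\rangle-\theta_0\mathbb 1\{w=w'\}\big|\le C|\theta|\sqrt{\ell/n}+\widetilde O(K^{3/2}|\theta|/n)\le C'|\theta|\sqrt{\ell/n}.$$

Taking $Y=U_jU_k$ gives item 2. Taking the polynomial that defines $Z_t$, for which $|\theta|\le C\epsilon^{-1/2}$, gives item 4. For item 3, take the real and imaginary parts of $\sum_{k=1}^Nz^kU_k$ at the $n^2$-th roots of unity. The bound extends to the whole circle because $\sum_k\kappa_kz^k$ has derivative $O(K^2)$ there. ∎

### A.2 Proof of Lemma 2

**Construction.** Given $(\Lambda,x_1)$, we expose $O$ through two kinds of queries. A *backward* query reveals $O^\top w$ for a known vector $w$. A *forward* query reveals $Ow$. We proceed in this order:

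1. Make backward queries at $v$ and $x_1$.
2. Make forward queries at $U_k(\Lambda)O^\top v$ and $U_k(\Lambda)O^\top x_1$, for $1\le k\le2K$.
3. For $t=1,\dots,T$, make a backward query at $m_t$ and then a forward query at $\Lambda O^\top m_t$. These reveal $Wm_t$, and hence $x_{t+1}$ and $m_{t+1}$.

Orthonormalize each query against the directions already known on its side. If nothing remains, use any new unit direction determined by the past. This produces orthonormal vectors $z_j$ and $\hat z_j=O^\top z_j$, at most $7T$ of each.

Let $\mathcal G$ be the span of $z_1,z_2$ and the $z_j$ from forward queries. Let $\mathcal I$ be the span of the remaining $z_j$. The inclusions in the lemma hold by construction.

Given the past, $O$ is a uniformly random isometry between the two unexposed complements. So the response to query $j$, which is $z_j$ for a forward query and $\hat z_j$ for a backward one, is uniform on the unit sphere of the relevant complement. Let $Q$ be the projection onto that complement. After adding independent randomness, we can write the response as $Q\eta_j/\|Q\eta_j\|$, with $\eta_j\sim\mathcal N(0,I_n)$ independent of the past. The $\eta_j$ are then i.i.d. and independent of $(\Lambda,x_1)$.

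For a forward query,
$$\eta_j-z_j=\sum_{i<j}\langle z_i,\eta_j\rangle z_i+(\|Q\eta_j\|-1)z_j.$$
The coefficients $\langle z_i,\eta_j\rangle$ are i.i.d. $\mathcal N(0,1/n)$, so their matrix has norm $O(\rho)$ with probability $1-O(e^{-T})$. Also, $\|Q\eta_j\|-1=O(\sqrt{\ell/n}+T/n)=O(\rho)$ for all $j$, with probability $1-O(n^{-12})$. Finally, $z_1=v$ and $\|z_2-x_1\|=O(\rho)$. This proves item 1, where the $\phi_j$ are $x_1$ and the forward $\eta_j$.

**The isotropic part.** Let $\Phi$ have as columns the $\eta_j$ from the backward queries with $j>2$. The same argument shows that every unit vector of $O^\top\mathcal I$ is within $C\rho$ of $\Phi\beta$ for some $\beta$ with $|\beta|=1$.

Let $Y$ be a diagonal matrix determined by $\Lambda$. Bernstein's inequality and a $1/4$-net give, with probability $1-O(e^{-T})$,
$$\sup_{|\beta|=1}\big|\langle\Phi\beta,Y\Phi\beta\rangle-\overline{\rm tr}\,Y\big|\le C\rho(\overline{\rm tr}\,Y^2)^{1/2}+C\rho^2\|Y\|.$$
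Apply this to $Y=U_k(\Lambda)$ and $Y=U_k(\Lambda)^2$, for $1\le k\le4K$. We have $\|U_k\|\le CK$, $\overline{\rm tr}\,U_k^2\le2$ and $\overline{\rm tr}\,U_k^4\le CK^2$. With (18) and $K\rho=o(1)$, this gives
$$|\langle\Phi\beta,U_k(\Lambda)\Phi\beta\rangle|\le C\rho,\qquad\|U_k(\Lambda)\Phi\beta\|\le2.$$
Hence $\|P_{\mathcal I}U_kP_{\mathcal I}\|\le C\rho+CK\rho^2\le C'\rho$.

By (4), for $j,k\le2K$,
$$P_{\mathcal I}U_jU_kP_{\mathcal I}=\mathbb 1\{j=k\}P_{\mathcal I}+O(K\rho).$$
Taking $j=k$ completes item 2. The block matrix with these entries, for $1\le j,k\le K$, has norm at most $1+CK^2\rho$. Therefore $\sum_{k=1}^K\|P_{\mathcal I}U_kw\|^2\le(1+CK^2\rho)\|w\|^2$. Cauchy–Schwarz gives item 3. ∎

### A.3 Proof of Lemma 3

Put $\chi(u)=\psi(u)-u$. Then $\chi'(u)=-\tanh^2(au)$ and $|\chi(u)|\le\min\{|u|,a^2|u|^3\}$. The linear part of $\psi$ contributes no error, because $X$ matches the first two moments of $x$. It remains to treat
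$$\langle\chi(x)\rangle,\quad\langle\chi'(x)\rangle,\quad\|\chi(x)\|^2,\quad\langle x,\chi(x)\rangle,\quad\langle w,\chi(x)\rangle.\tag{20}$$
Let $\bar u$ denote $u$ clipped to $[-\ell,\ell]$.

**Uniform concentration.** Call $p=\mu v+\sum_j\beta^j\phi_j$ a *model vector* if $|\mu|,|\beta|\le2$. Suppose $f:\mathbb R^2\to\mathbb R$ is $L$-Lipschitz and the coefficients of $p,p'$ are fixed. Then $\langle f(p,p')\rangle$ is a $CL/\sqrt n$-Lipschitz function of the Gaussian entries. We apply this to
$$f(u,u')\in\{\chi(\bar u),\ \chi'(\bar u),\ \chi(\bar u)^2,\ \bar u'\chi(\bar u)\},$$
each of which has $L\prec a^2$.

An $n^{-10}$-net of the coefficients and of $a$ has $e^{O(T\ell)}$ points. Gaussian concentration and a union bound show that all these averages are within $\widetilde O(a^2\rho)$ of their fixed-coefficient expectations. By Lemma 2(1), moving off the net costs $\widetilde O(n^{-10})$.

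The same argument applies to $\|(|p|-\ell+1)_+\|$, whose expectation is at most $n^{-10}$. So this quantity is $\widetilde O(\rho)$ for every model vector $p$.

**Large entries.** Form model vectors $p,p'$ from the coordinates of $P_{\mathcal G}x$ and $w$ in the basis of Lemma 2(1). Then $\|x-p\|\le C\varrho$ and $\|w-p'\|\le C\rho$. Hence both $\|(|x|-\ell+1)_+\|$ and $\|(|w|-\ell+1)_+\|$ are $\widetilde O(\varrho)$.

For $S=\{i:|x_i|>\ell\}$, it follows that $\|\mathbb 1_S\|$, $\|x\mathbb 1_S\|$ and $\|w\mathbb 1_S\|$ are all $\widetilde O(\varrho)$. Since $|x_i|\le\sqrt n\|x\mathbb 1_S\|$ on $S$,
$$\|\chi(x)-\chi(\bar x)\|\le\|\chi(x)\mathbb 1_S\|\prec\min\{\varrho,\omega n\varrho^3\}\le\omega.$$
The last step uses $\varrho\le\max\{\omega,n^{-1/3}\}$. As $\|\chi(\bar x)\|\prec a^2$, we obtain $\|\chi(x)\|\prec\omega$.

The difference $\chi(x)-\chi(\bar x)$ is supported on $S$. Also $|\chi'(x_i)|\le a^2x_i^2$ and $|\chi(x_i)|\le|x_i|$. By Cauchy–Schwarz, clipping $x$ and $w$ therefore changes each quantity in (20) by $\widetilde O(\omega\varrho)$.

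**Conclusion.** After clipping, replacing $(x,w)$ by $(p,p')$ and then taking expectations costs $\widetilde O(a^2\varrho)$. Removing the clipping from the expectations costs $O(n^{-10})$.

For fixed coefficients, an entry $X'$ of $p$ has the same mean as $X$, and their standard deviations differ by at most $\varrho$. So replacing $X'$ by $X$ costs $O(a^2\varrho)$. Finally, the entries of $p'$ are centered and have covariance $\langle w,x\rangle$ with the corresponding entries of $p$. By Gaussian integration by parts, the expectation corresponding to $\langle w,\chi(x)\rangle$ is $\langle w,x\rangle\mathbb E\chi'(X')$. ∎

### A.4 Proof of Lemma 4

Take $T=K$, so that $\rho=\sqrt{K/n}$. In this proof, $z_1,z_2,\dots$ denote the Gram–Schmidt orthonormalization of $m_1,m_2,\dots$, completed as in A.2 if it degenerates. Let $Q_t$ be the projection onto the orthogonal complement of $z_1,\dots,z_t$, and put $\zeta_t=\langle v,z_t\rangle$.

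We use the usual Gaussian conditioning [Bol14, BM11]. Given $x_1$ and $Wz_1,\dots,Wz_{t-1}$, the vector $z_t$ is known, and $Q_{t-1}WQ_{t-1}$ is distributed as for an independent copy of $W$. After adding independent randomness, we can thus write $Q_tWz_t=Q_t\eta_t$, with $\eta_t\sim\mathcal N(0,I_n)$ independent of the past. With probability $1-O(n^{-11})$, for all $t\le K$,
$$\|Q_t\eta_t\|=1+O(\rho),\qquad|\langle\eta_t\rangle|\prec n^{-1/2},\qquad|\langle v-Q_tv,\eta_t\rangle|\prec n^{-1/2}\|v-Q_tv\|.\tag{21}$$

Suppose that (21) and $\mathcal E_K$ hold, and that $|\alpha_t|\le A_0$ for $t\le K/4$. Proposition 1 applies with $A=A_0\prec\rho$ and $\omega\prec n^{-1/2}$. Put $\tilde r_s=m_s-b_sx_s$. We use (5), (9), Lemma 3 and the relation $\mathbb E\psi(X)=(1+O(\omega))\mathbb EX$. For $s\le K/4$, they give
$$\|\tilde r_s\|\prec n^{-1/2},\qquad|\langle\tilde r_s\rangle|+e_s\prec\rho n^{-1/2}.\tag{22}$$

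**The iterates are almost orthogonal.** By (10), which is exact here,
$$m_t=\pi_tU_{t-1}x_1+d_t,\qquad d_t=\sum_sB_{s,t}U_{t-s}(c_sv+r_s).$$
For $k\le K$, we have $\|U_kr_s\|\le2\|r_s\|+CKe_s\prec n^{-1/2}$. With Lemma 1(2), this gives $\|d_t\|\prec\sqrt K\rho$.

For $j,k\le K$, the vector $U_kU_jx_1$ lies in $\mathcal G$ and has norm $O(\sqrt K)$. Hence
$$|\langle U_jx_1,d_t\rangle|\prec KA_0\rho+K^{3/2}\rho n^{-1/2}\prec K\rho^2.$$
It follows that $|\langle m_s,m_t\rangle|\prec\rho$ for distinct $s,t\le K/4$.

Since $K\rho\prec\delta$, the Gram matrix of $m_1,\dots,m_{t-1}$ has an inverse with absolute row sums at most $2$. Therefore
$$m_t=\sigma_tz_t+\sum_{s<t}\theta_{t,s}m_s,\qquad\sum_{s<t}|\theta_{t,s}|\le\tfrac12,\qquad\sigma_t\ge\tfrac12.\tag{23}$$
For $t<K/4$, this yields $|\zeta_t|\le3A_0$ and $\|v-Q_tv\|\prec\sqrt K\rho$.

**A recursion with fresh noise.** Let $t+1<K/4$. By (1), $Q_tMm_s=-Q_t\tilde r_{s+1}/b_{s+1}$ for $s<t$, and
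$$Q_tm_{t+1}=b_{t+1}Q_tMm_t+Q_t\tilde r_{t+1}.$$
Substituting (23), we see that $z_{t+1}$ is the normalization of $Q_t(\lambda\zeta_tv+\eta_t+p_t)$. Here $p_t$ is a combination of the $\tilde r_s$ whose coefficients have bounded absolute sum.

By (22), $\|p_t\|\prec n^{-1/2}$ and $|\langle Q_tv,p_t\rangle|\prec\sqrt K\rho n^{-1/2}=\rho^2$. By (21), the normalizing factor is $1+\widetilde O(\rho)$. Also $1-\|Q_tv\|^2\prec K\rho^2\le\rho$. Taking the inner product with $v$ gives
$$\zeta_{t+1}=\lambda\zeta_t+\langle\eta_t\rangle+\widetilde O(\rho^2).$$

**Anti-concentration.** Let $N=\lceil3\log\ell/\log\lambda\rceil$, and iterate the recursion $N$ times. We have $\lambda^{-N}A_0\le\ell^{-2}(n\epsilon)^{-1/2}$ and $\rho^2/\epsilon\prec\delta(n\epsilon)^{-1/2}$. Hence, whenever $t+N<K/4$,
$$\Big|\zeta_t+\sum_{j=0}^{N-1}\lambda^{-j-1}\langle\eta_{t+j}\rangle\Big|\le\frac1{\ell\sqrt{n\epsilon}}.\tag{24}$$

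Now regard (24) as an event on the whole probability space. Given the past before $\eta_t$ is drawn, $\zeta_t$ is known, and the sum is Gaussian with variance at least $1/(4n\epsilon)$. So (24) has conditional probability at most $C/\ell\le\ell^{-1/2}$.

There are at least $60\ell/\log\ell$ disjoint blocks of length $N$ before time $K/4-1$. The probability that (24) holds on all of them is at most $n^{-30}$. Adding the failure probabilities of (21) and $\mathcal E_K$ proves the lemma. ∎

## B Proof of Corollary 1 and Theorem 2

**Corollary 1.** Take $T=K$, so that $\delta\prec(n\epsilon^3)^{-1/2}$. By (3) and (15), $|\log(\gamma_K/\alpha^\star)|\le(1-\epsilon/2)^{K/2}\le n^{-10}$. The first claim follows from (16) and Lemma 1(4). The squared error equals $1-2\vartheta\alpha_K^2/\lambda^2+\vartheta^2=1-\vartheta^2+\widetilde O(\epsilon^2\delta)$, which is the second claim. ∎

**Theorem 2.** Here $v$ is uniform on $\{\pm1\}^n$ again. Define $z_j$, $Q_j$ and $\zeta_j$ as in A.4, and let
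$$\mathcal T=(x_1,Mz_1,\dots,Mz_t),\qquad\Xi=\sum_{j\le t}\zeta_j^2=1-\|Q_tv\|^2.$$
Let $\mathsf P_\lambda$ be the law of $(v,\mathcal T)$. The algorithm does not use $\lambda$, so $\langle v,m_{t-1}\rangle^2=\alpha_t^2/\lambda^2$ is the same function of $(v,\mathcal T)$ for every $\lambda$.

The new data at step $j$ are $\langle z_j,Mz_j\rangle$ and $Q_jMz_j$. Given $v$ and the past, they are independent, with laws $\mathcal N(\lambda\zeta_j^2,2/n)$ and $\mathcal N(\lambda\zeta_jQ_jv,Q_j)$. Moreover,
$$\zeta_j^4+2\zeta_j^2\|Q_jv\|^2=\|Q_{j-1}v\|^4-\|Q_jv\|^4.$$
The chain rule for relative entropy therefore gives
$${\rm KL}(\mathsf P_\lambda\|\mathsf P_{\lambda'})=\frac{n(\lambda-\lambda')^2}4\,\mathbb E_\lambda(2\Xi-\Xi^2).\tag{25}$$

Under $\mathsf P_0$, the vector $v$ is independent of $\mathcal T$. Gaussian linearization and the bound $\cosh u\le e^{u^2/2}$ give $\mathbb E_0e^{sn\Xi/2}\le(1-s)^{-t/2}$ for $0<s<1$. Take $s=1-1/n$ and $\lambda=1+\epsilon$. The Donsker–Varadhan inequality, together with (25) for $\lambda'=0$, yields
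$$\frac{sn}2\mathbb E_\lambda\Xi\le\frac{n\lambda^2}4\mathbb E_\lambda(2\Xi-\Xi^2)+\frac{t\ell}2.$$
Thus $(\mathbb E_\lambda\Xi)^2\le2(\lambda^2-s)\mathbb E_\lambda\Xi+2t\ell/n$, and so $\mathbb E_\lambda\Xi\le C(\epsilon+\sqrt{t\ell/n})$.

Now take $\lambda'=1+\epsilon(1+\nu)$ in (25). The relative entropy is at most $Cc^2$. For small $c$, Pinsker's inequality gives ${\rm TV}(\mathsf P_\lambda,\mathsf P_{\lambda'})\le1/3$.

Finally, $\tau=\alpha^{\star2}$ solves $\lambda^2=\tau/h(\tau)=1+\tau+O(\tau^2)$. So $\vartheta(\lambda)=\alpha^{\star2}/\lambda^2$ is smooth to the right of $1$, with $\vartheta(1)=0$ and $\vartheta'(1)=2$. Hence $\vartheta(\lambda')\ge(1+0.9\nu)\vartheta(\lambda)$ for small $c$. The two events
$$|\langle v,m_{t-1}\rangle^2/\vartheta(\lambda)-1|\le\nu/4,\qquad|\langle v,m_{t-1}\rangle^2/\vartheta(\lambda')-1|\le\nu/4$$
are then disjoint. Their probabilities under $\mathsf P_\lambda$ and $\mathsf P_{\lambda'}$, respectively, sum to at most $4/3$. So one of them is at most $2/3$. ∎
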